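\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Observation}[Theorem]{Observation}

\newcommand{\ii}{\mathbf{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{The $\beta$ matrices: strong clustering under zero-one corrections\\ and asymptotically sharp outlier counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schiavoni-Piazza, Meadon and Serra-Capizzano proved that the $\beta$ matrices, which are rank one corrections of the nilpotent shift, have eigenvalues strongly clustered at the unit circle when $\beta>1$. They asked about a correction of rank two that depends on an arbitrary vector of zeros and ones. We prove strong clustering for every $\beta>1$, uniformly in this vector. We also find the asymptotics of the largest possible number of eigenvalues outside the annulus $e^{-\epsilon}\le|\lambda|\le e^{\epsilon}$, $0<\epsilon\le 1/8$. The formula holds for bounded $\beta\ge1$ when the order $n$ tends to infinity and either $\epsilon\to0$ or $\beta\to1$. It gives $\min\{n,\epsilon^{-1}\log(1/\epsilon)\}$ for fixed $\beta>1$ and $\min\{n,2\epsilon^{-1}\log n\}$ for $\beta=1$. In particular, for parameters $\beta_n\ge1$, strong clustering holds for all zero-one vectors if and only if $\liminf\beta_n>1$. For the original matrices, with $\beta>1$ fixed and $n$ large, we expand every clustered eigenvalue in a convergent series, up to an exponentially small error. We also obtain the exact convergence rates of the two outliers that occur for $\beta<2$.
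\end{abstract}

\section{Introduction}

Let $T_n(e^{\ii\theta})$, $\ii^2=-1$, be the nilpotent shift of order $n$, let $\ee$ be the vector of all ones, let $\ee_1$ be the first coordinate vector, and let $v=(\beta^{-1},\dots,\beta^{-n})^T$. This paper concerns the eigenvalues of
\begin{equation}\label{eq:B}
B_n(\beta,z)=T_n(e^{\ii\theta})-\ee_1\ee^T+vz^T,\qquad \beta\ge1,\quad z\in\{0,1\}^n .
\end{equation}
For $z=\ee$ these are the $\beta$ matrices of Schiavoni-Piazza, Meadon and Serra-Capizzano \cite{SMS}. Their motivation was the map $x\mapsto\beta x \bmod 1$ and the work of Parry \cite{Parry} and Verger-Gaugry \cite{VG}. Their main theorem \cite[Theorem 4.1]{SMS} states that, for fixed $\beta>1$ and $z=\ee$, the eigenvalues are strongly clustered at the unit circle $S^1$. All of them approach $S^1$ if $\beta\ge2$. If $1<\beta<2$ there are two exceptions, which tend to $\beta-1$ and $(\beta-1)^{-1}$. The theorem gives no rates. Two questions are left open at the end of \cite{SMS}: the case of a general zero-one vector $z$, and almost closed forms for the eigenvalues when $z=\ee$.

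The other results closest to ours are the following.
\begin{itemize}
\item Davies and Hager \cite{DH} study a Jordan block perturbed in corner blocks of fixed size. They reduce the problem to an equation $t^N=f(t)$ with $f$ fixed, and locate its solutions to first order. This reduction is not available for \eqref{eq:B} when $z$ is arbitrary. For small random perturbations they use Jensen's formula to bound the number of exceptional eigenvalues by $O(\log n)$.
\item Erd\'elyi \cite{Erd} shows that a polynomial with $|a_0|=1$ and $|a_j|\le1$ has $O(\epsilon^{-1}\log(1/\epsilon))$ zeros in the disk of radius $1-\epsilon$. He also shows that this order is attained in that class, up to a constant factor. Bounds of Jensen type for power series with restricted coefficients also appear in \cite{BBBP}. In our problem the constant coefficient can vanish, and the coefficients are unbounded as $\beta\to1$.
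\item Balister, Bollob\'as, Morris, Sahasrabudhe and Tiba \cite{BBMST} construct flat polynomials with coefficients $\pm1$. Our lower bounds rest on their theorem.
\end{itemize}

We treat both questions of \cite{SMS}. For $0<\epsilon\le1/8$, let $\NN(n,\beta,\epsilon)$ be the largest number of eigenvalues of $B_n(\beta,z)$ outside $e^{-\epsilon}\le|\lambda|\le e^\epsilon$, as $z$ ranges over $\{0,1\}^n$. For $\beta>1$, Theorem \ref{thm:main} bounds $\NN$ independently of $n$. This extends strong clustering from one vector $z$ to all $2^n$ of them. The theorem also gives an asymptotic formula for $\NN$ in all three parameters, with $\beta$ bounded. As $n\to\infty$, its special cases include
\[
\NN(n,\beta,\epsilon)\sim
\begin{cases}
\min\{n,\ \epsilon^{-1}\log(1/\epsilon)\} & \text{if $\beta>1$ is fixed and $\epsilon\to0$},\\
2\epsilon^{-1}\log\min\{n,\ (\beta-1)^{-1}\} & \text{if $\epsilon$ is fixed and $\beta\to1^+$},\\
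\min\{n,\ 2\epsilon^{-1}\log n\} & \text{if $\beta=1$}.
\end{cases}
\]
Thus the bound of two outliers does not extend to general $z$ for any $\beta$, and strong clustering can fail as $\beta\to1$. For $z=\ee$ and fixed $\beta>1$, Theorem \ref{thm:ones} describes each eigenvalue for large $n$. It shows that the largest distance of a clustered eigenvalue from $S^1$ is $n^{-1}\log\frac{\beta+1}{\beta-1}+O(n^{-2})$.

Section \ref{sec:not} fixes the notation. Section \ref{sec:tools} contains three lemmas from complex analysis. The results are stated and proved in Section \ref{sec:main}. Section \ref{sec:end} compares one of our formulas with the numerical data of \cite{SMS}, derives the eigenvalue distribution, and lists what remains open.

\section{Notations and Definitions}\label{sec:not}

We write $\ee_1,\dots,\ee_n$ for the canonical basis and $S=T_n(e^{\ii\theta})$, so that $S\ee_j=\ee_{j+1}$ for $j<n$ and $S\ee_n=0$. Throughout, $n\ge3$, $\beta\ge1$ and $0<\epsilon\le1/8$. Eigenvalues and zeros are counted with multiplicity.

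\begin{Definition}
An eigenvalue $\lambda$ is an \emph{outer $\epsilon$-outlier} if $|\lambda|>e^{\epsilon}$, and an \emph{inner $\epsilon$-outlier} if $|\lambda|<e^{-\epsilon}$. A matrix-sequence is \emph{strongly clustered at $S^1$} if, for every $\epsilon$, its number of $\epsilon$-outliers is bounded in $n$. This is equivalent to the definition in \cite{SMS}. The number $\NN(n,\beta,\epsilon)$ is the maximum, over $z\in\{0,1\}^n$, of the number of $\epsilon$-outliers of $B_n(\beta,z)$.
\end{Definition}

\begin{Definition}
We set
\[
L=\sum_{j=0}^n\beta^{-j},\qquad \gamma=\log\beta,\qquad \Lambda=\log\frac{L^2}{\epsilon},
\]
and
\begin{equation}\label{eq:Npm}
N_+=\min\Big\{\frac{\Lambda}{2\epsilon},\ \frac{2\log L}{2\epsilon-\gamma}\Big\},\qquad
N_-=\min\Big\{\frac{\Lambda}{2\epsilon},\ \frac{2\log L+\gamma n}{2\epsilon+\gamma}\Big\}.
\end{equation}
The second entry in $N_+$ is read as $+\infty$ when $\gamma\ge2\epsilon$.
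\end{Definition}

The numbers $N_+$ and $N_-$ will count outer and inner outliers, respectively. Note that $\Lambda>2$ and
\begin{equation}\label{eq:L}
\frac12\min\Big\{n+1,\frac{\beta}{\beta-1}\Big\}\le L\le\min\Big\{n+1,\frac{\beta}{\beta-1}\Big\}.
\end{equation}
With $B=B_n(\beta,z)$, and suppressing the dependence on $n$, we put
\[
p(t)=\det(tI-B),\quad \tilde p(w)=\det(I-wB),\quad q(t)=\sum_{j=0}^nt^j,\quad Z(w)=\sum_{j=1}^nz_jw^j,\quad \sigma=Z(1/\beta).
\]
The zeros of $\tilde p(w)=w^np(1/w)$ are the reciprocals of the nonzero eigenvalues. For a polynomial $f=\sum_kf_kt^k$ and $R>0$ we write $\|f\|_{2,R}=(\sum_k|f_k|^2R^{2k})^{1/2}$.

\section{Clustering Tools}\label{sec:tools}

The usual way to bound the number of zeros in a disk is Jensen's formula, as in \cite{BBBP,DH,Erd}. It needs a lower bound on the constant coefficient, which we do not have. The following variant uses the first two coefficients and loses only a logarithmic term.

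\begin{Lemma}\label{lem:jensen}
Let $f\ne0$ be a polynomial, let $R,u>0$ and $H\ge1$, and suppose that $\|f\|_{2,R}\le H\max\{|f_0|,R|f_1|\}$. Then the number $k$ of zeros of $f$ in $|t|\le Re^{-u}$ satisfies
\[
ku\le y+\log(2y+2),\qquad\text{where } y=\log(3H)+u.
\]
\end{Lemma}

\begin{proof}
We may assume $R=1$ and $k\ge1$. Let $r=e^{-u}$, let $t_1,\dots,t_k$ be the zeros in question, and let $\Pi(t)=\prod_j(t-t_j)/(1-\bar t_jt)$. Then $f=\Pi g$ for a polynomial $g$ with $\|g\|_{2,1}=\|f\|_{2,1}$. We have $|\Pi(0)|\le r^k$ and
\[
|\Pi'(0)|\le2\sum_{j}(1-|t_j|)\prod_{i\ne j}|t_i| .
\]
The sum is affine in each $|t_j|$, so its maximum on $[0,r]^k$ is attained at a vertex. Its value at a vertex is $k(1-r)r^{k-1}$, $r^{k-1}$ or $0$. Hence $|\Pi'(0)|\le2(1+ku)r^{k-1}$. Since $|g(0)|$ and $|g'(0)|$ are at most $\|f\|_{2,1}$, we get
\[
\max\{|f_0|,|f_1|\}\le3(1+ku)r^{k-1}\|f\|_{2,1}.
\]
By the hypothesis, $ku\le y+\log(1+ku)$. As $\log(1+x)\le(1+x)/2$, this gives first $ku\le2y+1$, and then the claim.
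\end{proof}

To produce zeros we take $K$-th roots and look for fixed points. The same device is used in \cite[Theorem 13]{DH} with the contraction principle. For $0<s_1<s_2$ and $0<\eta\le1$ let
\[
\RR(s_1,s_2,\eta)=\{\zeta:\ -s_2\le\Re\zeta\le-s_1,\ \ \eta\le\Im\zeta\le2\pi-\eta\}.
\]

\begin{Lemma}\label{lem:brouwer}
Let $K\ge1$ and let $h$ be continuous on $\RR=\RR(s_1,s_2,\eta)$, with $e^{-Ks_2}<|h|<e^{-Ks_1}$. Suppose that $h$ has a continuous argument bounded in modulus by $V$. Then $e^{K\zeta}=h(\zeta)$ has at least $K-(K\eta+V)/\pi-1$ distinct solutions in $\RR$, and they satisfy $\Re\zeta<-s_1$.
\end{Lemma}

\begin{proof}
Let $j$ be an integer with $K\eta+V\le2\pi j\le K(2\pi-\eta)-V$. The map $\zeta\mapsto(\log h(\zeta)+2\pi\ii j)/K$ sends $\RR$ into $\RR\cap\{\Re\zeta<-s_1\}$. It has a fixed point by Brouwer's theorem, and different $j$ give different fixed points.
\end{proof}

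The one deep result that we use is the following.

\begin{Theorem}[{\cite[Theorem 1.1]{BBMST}}]\label{thm:flat}
There are constants $\Delta>\delta>0$ such that for every $d\ge2$ some polynomial $U$ of degree $d$, with all coefficients in $\{-1,1\}$, satisfies $\delta\sqrt d\le|U(w)|\le\Delta\sqrt d$ for $|w|=1$.
\end{Theorem}

We need a version with coefficients $0$ and $1$, valid near the circle and away from the positive axis. We shall use the elementary inequality
\begin{equation}\label{eq:ray}
|x-w|\ge x\sin\eta\ge\eta/2\qquad(x\ge1,\quad 0<\eta\le 1,\quad \eta\le\arg w\le2\pi-\eta).
\end{equation}

\begin{Lemma}\label{lem:flat}
There are absolute constants $c_1,C_1>0$ with the following property. Let $0<\eta\le1$, and let $m$ be an integer with $m=1$ or $m\ge C_1\eta^{-2}$. Then some polynomial $W$ of degree less than $m$, with coefficients in $\{0,1\}$, satisfies
\[
c_1\sqrt m\le|W(e^\zeta)|\le C_1\sqrt m\quad\text{whenever}\quad (m-1)|\Re\zeta|\le c_1,\quad \eta\le\Im\zeta\le2\pi-\eta .
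\]
\end{Lemma}

\begin{proof}
For $m=1$ take $W=1$. Otherwise we may assume $m\ge3$. Take $U$ from Theorem \ref{thm:flat} with $d=m-1$, and set $W(w)=\frac12\big(U(w)+\sum_{j=0}^{d}w^j\big)$. By Bernstein's inequality and the maximum principle, $|U'(w)|\le\Delta d^{3/2}\max\{1,|w|\}^{d-1}$. So, if $c_1\le1$ is small enough and $d|\Re\zeta|\le c_1$, then
\[
|U(e^\zeta)-U(e^{\ii\Im\zeta})|\le e\Delta c_1\sqrt d\le\tfrac12\delta\sqrt d .
\]
By \eqref{eq:ray}, the geometric sum at $w=e^\zeta$ has modulus at most $2(1+e^2)/\eta$. This is at most $\frac14\delta\sqrt d$ if $C_1$ is large enough. The claim follows after decreasing $c_1$ and increasing $C_1$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{Theorem}\label{thm:main}
Let $n\ge3$, $\beta\ge1$ and $0<\epsilon\le1/8$.
\begin{itemize}
\item[(i)] There is an absolute constant $C$ such that
\[
\NN(n,\beta,\epsilon)\le\frac{\Lambda+3\log\Lambda+C}{\epsilon}.
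\]
If $\beta>1$, then $\Lambda\le\log\frac1\epsilon+2\log\frac\beta{\beta-1}$. Hence, for fixed $\beta>1$, the sequence $\{B_n(\beta,z^{(n)})\}_n$ is strongly clustered at $S^1$ for every choice of $z^{(n)}\in\{0,1\}^n$.
\item[(ii)] For every $\beta_0>1$ and all $1\le\beta\le\beta_0$,
\[
\NN(n,\beta,\epsilon)=\min\{n,\,N_++N_-\}\Big(1+O\Big(\frac{\log\Lambda}{\Lambda}+\frac{\log\log n}{\log n}\Big)\Big),
\]
where the implied constant depends only on $\beta_0$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor:regimes}
Let $n\to\infty$ and $0<\epsilon\le1/8$.
\begin{itemize}
\item[(a)] If $\beta>1$ is fixed and $\epsilon\to0$ at any rate, then $\NN\sim\min\{n,\epsilon^{-1}\log(1/\epsilon)\}$.
\item[(b)] If $\beta=1$, then $\NN\sim\min\{n,2\epsilon^{-1}\log n\}$, uniformly in $\epsilon$.
\item[(c)] If $\epsilon$ is fixed and $\beta\ge1$ tends to $1$ at any rate, then $\NN\sim2\epsilon^{-1}\log\min\{n,(\beta-1)^{-1}\}$.
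\item[(d)] Let $\beta_n\ge1$. The sequence $\{B_n(\beta_n,z^{(n)})\}_n$ is strongly clustered at $S^1$ for every choice of $z^{(n)}\in\{0,1\}^n$ if and only if $\liminf\beta_n>1$.
\end{itemize}
\end{Corollary}

The second theorem concerns $z=\ee$. For $\beta>1$ put $\alpha=\beta-1$, $\rho=\min\{\alpha,1/\alpha\}$ and $\nu=\operatorname{sign}(2-\beta)\in\{1,0,-1\}$. With principal logarithms, define near $S^1$
\[
\psi(t)=\log\frac\alpha\beta-\log\Big(1-\frac t\beta\Big)+\nu\Big[\log\Big(1-\frac\rho t\Big)-\log(1-\rho t)\Big],\qquad
\chi_k=\frac1{k!}\Big(t\frac{d}{dt}\Big)^{k-1}\psi^k .
\]
The bracket is omitted when $\beta=2$. Let $\Omega_n=\{\omega\ne1:\omega^{n-\nu}=1\}$ if $\beta\ne2$, and $\Omega_n=\{\omega:\omega^n=-1\}$ if $\beta=2$.

\begin{Theorem}\label{thm:ones}
Fix $\beta>1$. For large $n$ the eigenvalues of $B_n(\beta,\ee)$ are simple, and they are the following.
\begin{itemize}
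\item[(i)] For each $\omega\in\Omega_n$ there is one eigenvalue
\[
\lambda_\omega=\omega\exp\Big(\sum_{k\ge1}\frac{\chi_k(\omega)}{(n-\nu)^k}\Big)+O\Big(\frac{\beta^{-n}}{n}\Big).
\]
Here $|\chi_k(\omega)|\le C^k$, and the constants depend only on $\beta$. In particular,
\begin{equation}\label{eq:width}
\max_{\omega\in\Omega_n}\big||\lambda_\omega|-1\big|=\frac1n\log\frac{\beta+1}{\beta-1}+O(n^{-2}).
\end{equation}
\item[(ii)] If $\beta<2$ there are two more eigenvalues $\lambda_m$ and $\lambda_M$. They are real and, as $n\to\infty$,
\[
\lambda_m-\alpha\sim\beta(2-\beta)\alpha^{n-1},\qquad
\frac1\alpha-\lambda_M\sim\frac{2-\beta}{\alpha}\,\beta^{-n}\sum_{j=0}^n(\alpha\beta)^j .
\]
\end{itemize}
\end{Theorem}

We first compute the characteristic polynomial and show that its two lowest coefficients cannot both be small. Lemma \ref{lem:jensen}, applied on suitable circles, then gives the upper bounds. For the lower bound we place two flat blocks in $z$, one producing the outer outliers and one producing the inner outliers. The case $z=\ee$ is treated last.

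\begin{Lemma}\label{lem:char}
Let $F(w)=(\beta w-1)\tilde p(w)$ and $G(t)=(\beta-t)p(t)=t^{n+1}F(1/t)$. For every $z\in\mathbb C^n$,
\begin{equation}\label{eq:FG}
F(w)=q(w)\big((\beta+\sigma)w-1\big)-LwZ(w),\qquad G(t)=q(t)(\beta+\sigma-t)-Lt^nZ(1/t).
\end{equation}
Equivalently, with $a=\beta-1+\sigma$ and $z_0=0$,
\begin{equation}\label{eq:coef}
F(w)=w^{n+1}-1+\sum_{j=0}^n(a-Lz_j)w^{j+1},\qquad G(t)=1-t^{n+1}+\sum_{j=0}^n(a-Lz_j)t^{n-j}.
\end{equation}
\end{Lemma}

\begin{proof}
Let $X=(I-wS)^{-1}$ and $\tau=w/(\beta w-1)$, where $w\ne1/\beta$. Then
\[
w(X\ee_1)_j=w^j,\qquad w(Xv)_j=w\sum_{i=1}^j\beta^{-i}w^{j-i}=\tau(w^j-\beta^{-j}).
\]
We have $I-wB=(I-wS)+w[\ee_1,-v][\ee,z]^T$ and $\det(I-wS)=1$. Sylvester's determinant identity gives
\[
\tilde p(w)=\det\begin{pmatrix}q(w)&-\tau(q(w)-L)\\ Z(w)&1-\tau(Z(w)-\sigma)\end{pmatrix}=q(w)(1+\tau\sigma)-\tau LZ(w).
\]
This is \eqref{eq:FG}, and \eqref{eq:coef} follows from $(1-t)q(t)=1-t^{n+1}$.
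\end{proof}

\begin{Observation}
The hypothesis $z\in\{0,1\}^n$ cannot be relaxed to $z\in[0,1]^n$. For $z=(\beta\ee+\ee_n)/L$ we have $\sigma=1$ and $a=\beta$. Then \eqref{eq:coef} gives $G(t)=t^n(\beta-t)$, so $B_n(\beta,z)$ is nilpotent. If $1\le\beta<(1+\sqrt5)/2$ and $n$ is large, then $L>\beta+1$, and this $z$ lies in $(0,1)^n$.
\end{Observation}

From now on $z\in\{0,1\}^n$. We put $\sigma'=L-1-\sigma=\sum_{j=1}^n(1-z_j)\beta^{-j}\ge0$ and $\mu=1+\min\{\sigma,\sigma'\}$.

\begin{Lemma}\label{lem:first}
Both $\max\{|F_0|,|F_1|\}$ and $\max\{|G_0|,|G_1|\}$ are at least $(\beta+\mu)/37$.
\end{Lemma}

\begin{proof}
We have $|F_0|+|F_1|=1+a=\beta+\sigma\ge(\beta+\mu)/2$, which settles the claim for $F$. Next, $G_0=1+a-Lz_n$ and $G_1=a-Lz_{n-1}$. If $z_n=0$, then $G_0=\beta+\sigma$ and we are done.

Let $z_n=1$, so that $G_0=\beta-1-\sigma'$. If $\beta\ge3$, then $\sigma'\le1/2$, and $G_0\ge\beta/2\ge(\beta+\mu)/3$. If $\beta<3$, then $|G_0|\ge\mu-3$. In this case, moreover, $G_0-G_1$ equals $1$ or $1-L$, and $L-1\ge1/\beta>1/3$. Hence
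\[
\max\{|G_0|,|G_1|\}\ge\max\{\mu-3,\tfrac16\}\ge\frac{\mu+3}{37}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By \eqref{eq:coef}, all coefficients of $F$ and $G$ have modulus at most $\beta+L\le2\beta L$. Take $R=e^{-\epsilon/\Lambda}$. Then $R\ge1/2$ and $1-R^2\ge\epsilon/\Lambda$, so
\[
\|F\|_{2,R},\ \|G\|_{2,R}\le2\beta L\sqrt{\Lambda/\epsilon}=2\beta\sqrt\Lambda\,e^{\Lambda/2}.
\]
By Lemma \ref{lem:first}, we can apply Lemma \ref{lem:jensen} to $F$ and to $G$ with $H=148\sqrt\Lambda\,e^{\Lambda/2}$ and $u=\epsilon(1-1/\Lambda)$. Note that $Re^{-u}=e^{-\epsilon}$. Let $k_+$ and $k_-$ be the numbers of outer and inner $\epsilon$-outliers. We obtain $k_\pm u\le\frac12\Lambda+\frac32\log\Lambda+O(1)$. Since $\Lambda>2$, this gives
\begin{equation}\label{eq:half}
k_\pm\le\frac{\Lambda+3\log\Lambda+C}{2\epsilon}
\end{equation}
with $C$ absolute. Adding the two bounds and using \eqref{eq:L} proves (i).
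\end{proof}

We turn to part (ii). Until the end of its proof, $1\le\beta\le\beta_0$, and the positive constants $c$, $C$ and all implied constants depend only on $\beta_0$. For real $x$ put $M(x)=\min\{1/\epsilon,\beta^x\}$ and
\[
\phi_+(x)=\log L+\tfrac12\log M(x)-\epsilon x,\qquad \phi_-(x)=\log L+\tfrac12\log M(n-x)-\epsilon x .
\]
The reason for this definition is that a block of $z$ which starts at position $x$ and has length at most $M(x)$ contributes at most $1$ to $\sigma$. The functions $\phi_\pm$ are concave and piecewise linear. By \eqref{eq:Npm}, $\phi_\pm$ is positive on $[0,N_\pm)$, zero at $N_\pm$, and negative afterwards.

\begin{Lemma}\label{lem:sizes}
There is $c_0=c_0(\beta_0)\in(0,1/4]$ such that the following hold whenever $N_++N_-\le n$:
\begin{itemize}
\item[(a)] if $\gamma<4\epsilon$, then $\log L\ge c_0\Lambda$;
\item[(b)] $c_0\Lambda/\epsilon\le N_+\le N_-\le\Lambda/(2\epsilon)$;
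\item[(c)] $\phi_\pm(N_\pm-y)\ge c_0\epsilon y$ for $0\le y\le c_0\Lambda/\epsilon$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $\ell_0=\log(1+1/\beta_0)$. Then $\log L\ge\ell_0$ and $n\ge N_+\ge\epsilon^{-1}\log L\ge\ell_0/\epsilon$. If $\gamma<4\epsilon$, it follows that
\[
L\ge\sum_{0\le j\le\ell_0/\epsilon}e^{-4\epsilon j}\ge\ell_0e^{-4\ell_0}/\epsilon .
\]
Thus $\Lambda\le3\log L+C\le(3+C/\ell_0)\log L$. This proves (a) and fixes $c_0$.

Next, there is $x_0\ge0$ with $\phi_+(x_0)\ge c_0\Lambda$. If $\gamma<4\epsilon$, take $x_0=0$ and use (a). If $\gamma\ge4\epsilon$, take $x_0=\log(1/\epsilon)/(4\epsilon)$. Then $M(x_0)=1/\epsilon$ and $\phi_+(x_0)=\log L+\frac14\log(1/\epsilon)\ge\Lambda/4$.

The slopes of $\phi_+$ are at least $-\epsilon$, so $N_+-x_0\ge c_0\Lambda/\epsilon$. By concavity, for $0\le y\le N_+-x_0$,
\[
\phi_+(N_+-y)\ge\frac{\phi_+(x_0)}{N_+-x_0}\,y\ge2c_0\epsilon y .
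\]
The slopes of $\phi_-$ are at most $-\epsilon$, so $\phi_-(N_--y)\ge\epsilon y$ for $y\ge0$. Finally, $n-N_-\ge N_+$ gives
\[
\epsilon N_-=\log L+\tfrac12\log M(n-N_-)\ge\log L+\tfrac12\log M(N_+)=\epsilon N_+ . \qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:upper}
If $N_++N_-\le n$, then every $z\in\{0,1\}^n$ satisfies $k_\pm\le N_\pm(1+C\Lambda^{-1}\log\Lambda)$.
\end{Lemma}

\begin{proof}
When $N_\pm=\Lambda/(2\epsilon)$, the claim for $k_\pm$ is \eqref{eq:half}. For the remaining cases we use the circles of radii $\beta^{\mp1/2}$. Since $z_j^2=z_j$,
\[
\sum_{j=0}^n(a-Lz_j)^2\beta^{-j}=a^2L-2aL\sigma+L^2\sigma=L\big[(\beta-1)^2+\sigma(1+\sigma')\big]\le CL^2\mu .
\]
Hence, by \eqref{eq:coef},
\[
\|F\|_{2,\beta^{-1/2}}\le CL\sqrt\mu,\qquad \|G\|_{2,\beta^{1/2}}=\beta^{(n+1)/2}\|F\|_{2,\beta^{-1/2}}\le CL\beta^{n/2}\sqrt\mu .
\]
The factor $\sqrt\mu$ is absorbed by the lower bound of Lemma \ref{lem:first}.

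If $N_+<\Lambda/(2\epsilon)$, then $\gamma<2\epsilon$. Apply Lemma \ref{lem:jensen} to $F$ with $R=\beta^{-1/2}$, $u=\epsilon-\gamma/2$ and $H=CL$. Here $uN_+=\log L\ge c_0\Lambda$ by Lemma \ref{lem:sizes}(a).

If $N_-<\Lambda/(2\epsilon)$, apply Lemma \ref{lem:jensen} to $G$ with $R=\beta^{1/2}$, $u=\epsilon+\gamma/2$ and $H=CL\beta^{n/2}$. Here $uN_-=\log L+\gamma n/2$, and $uN_-\ge\epsilon N_-\ge c_0\Lambda$ by Lemma \ref{lem:sizes}(b).

In both cases $Re^{-u}=e^{-\epsilon}$ and $y=uN_\pm+O(1)$. Therefore
\[
\frac{k_\pm}{N_\pm}\le1+C\,\frac{\log(2+uN_\pm)}{uN_\pm}\le1+C\,\frac{\log\Lambda}\Lambda . \qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:lower}
If $N_++N_-\le n$, then some $z\in\{0,1\}^n$ satisfies both inequalities $k_\pm\ge N_\pm(1-C\Lambda^{-1}\log\Lambda)$.
\end{Lemma}

\begin{proof}
By enlarging $C$, we may assume that $\Lambda$ exceeds any given constant depending on $\beta_0$.

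\emph{Step 1: the vector $z$.} Let
\[
K_\pm=\Big\lfloor N_\pm-\frac{4\log\Lambda}{c_0\epsilon}\Big\rfloor,\qquad x_+=K_+,\qquad x_-=n-K_-,\qquad d=x_--x_+ .
\]
Then $d>1/\epsilon$ and $x_-\ge N_+$. By Lemma \ref{lem:sizes},
\begin{equation}\label{eq:K}
\frac{c\Lambda}{\epsilon}\le K_\pm\le\frac{\Lambda}{2\epsilon},\qquad K_\pm\ge N_\pm\Big(1-C\frac{\log\Lambda}{\Lambda}\Big),\qquad \phi_\pm(K_\pm)\ge4\log\Lambda .
\end{equation}
Put $m_\pm=\lfloor M(x_\pm)/\Lambda\rfloor$ if $M(x_\pm)\ge\Lambda^4$, and $m_\pm=1$ otherwise. Then
\begin{equation}\label{eq:m}
m_+\le m_-,\qquad \Lambda^{-4}M(x_\pm)\le m_\pm\le M(x_\pm),\qquad m_\pm-1\le\frac1{\epsilon\Lambda}.
\end{equation}
Lemma \ref{lem:flat} applies with $\eta=1/\Lambda$ and $m=m_\pm$. Call the resulting polynomials $W_\pm$, and define $z$ by
\[
Z(w)=w^{x_+}W_+(w)+w^{x_-}W_-(w).
\]
Since $x_+\ge1$, $m_+-1<d$ and $m_--1\le K_-$, the two blocks are disjoint and lie in $\{1,\dots,n\}$. So $z\in\{0,1\}^n$. Also $\sigma\le m_+\beta^{-x_+}+m_-\beta^{-x_-}\le2$.

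\emph{Step 2: the equations.} Let $\RR_\pm=\RR(\epsilon,\Lambda/K_\pm,1/\Lambda)$, and let $w=e^\zeta$ with $\zeta\in\RR_+\cup\RR_-$. By \eqref{eq:K}, $\epsilon\le|\Re\zeta|\le C\epsilon$. Hence $c\le|w|\le e^{-\epsilon}$. By \eqref{eq:m}, the bounds of Lemma \ref{lem:flat} hold for both $W_+$ and $W_-$, at $w$ and at $1/w=e^{2\pi\ii-\zeta}$. Set
\[
E_+(w)=w^d\,\frac{W_-(w)}{W_+(w)},\qquad E_-(w)=w^d\,\frac{W_+(1/w)}{W_-(1/w)}.
\]
Using \eqref{eq:K}, \eqref{eq:m} and $\phi_+(x_-)\le0$, we find
\[
|E_\pm(w)|\le Ce^{-\epsilon d}\sqrt{m_-/m_+}\le C\Lambda^2e^{\phi_+(x_-)-\phi_+(x_+)}\le C\Lambda^{-2}\le\tfrac12 .
\]
By \eqref{eq:FG}, the equations $F(w)=0$ and $G(w)=0$ are equivalent to $w^{K_+}=h_+(w)$ and $w^{K_-}=h_-(w)$, respectively, where
\[
h_\pm(w)=\frac{1-w^{n+1}}{1+E_\pm(w)}\cdot\frac{\beta+\sigma-w^{\mp1}}{L\,(1-w)\,W_\pm(w^{\pm1})}.
\]

\emph{Step 3: the modulus of $h_\pm$.} We have $|w|^{n+1}\le e^{-\epsilon K_+}\le1/2$. By \eqref{eq:ray}, both $|1-w|$ and $|\beta+\sigma-w^{\mp1}|$ lie between $1/(2\Lambda)$ and $C$. By \eqref{eq:m} and \eqref{eq:K},
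\[
e^{\Lambda/2}\ge L\sqrt{m_\pm}\ge\Lambda^{-2}e^{\epsilon K_\pm+\phi_\pm(K_\pm)}\ge\Lambda^2e^{\epsilon K_\pm}.
\]
Consequently, as $\Lambda$ is large,
\[
e^{-\Lambda}<c\Lambda^{-1}e^{-\Lambda/2}\le|h_\pm(w)|\le C\Lambda^{-1}e^{-\epsilon K_\pm}<e^{-\epsilon K_\pm}.
\]

\emph{Step 4: the argument of $h_\pm$.} The factors $1-w^{n+1}$ and $1+E_\pm$ have positive real part. The rest of $h_\pm$ is a constant times $O(m_\pm)$ factors of the form $w-w_0$ or $(w-w_0)^{-1}$, with $w_0\notin\exp\RR_\pm$. Any two points of $\exp\RR_\pm$ are joined within this set by a radial segment and a circular arc. The argument of $w-w_0$ changes by at most $\pi$ along the segment and by at most $2\pi$ along the arc. Hence $h_\pm(e^\zeta)$ has a continuous argument on $\RR_\pm$ bounded by $V=Cm_\pm\le CK_\pm/\Lambda$.

By Steps 3 and 4, Lemma \ref{lem:brouwer} applies. It gives at least $K_+(1-C/\Lambda)$ zeros of $F$ and at least $K_-(1-C/\Lambda)$ zeros of $G$ in $|w|<e^{-\epsilon}$. None is on the positive real axis, so they are zeros of $\tilde p$ and of $p$, respectively. The claim follows from \eqref{eq:K}.
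\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
If $N_++N_-\le n$, combine Lemmas \ref{lem:upper} and \ref{lem:lower}.

Suppose that $N_++N_->n$. The bound $\NN\le n$ is trivial, and for the lower bound we may assume that $n$ is large. The sum $N_++N_-$ is continuous in $\epsilon$, and at $\epsilon=1/8$ it is at most $8\log(8(n+1)^2)\le n$. So it equals $n$ at some $\epsilon'\in(\epsilon,1/8]$. With $\Lambda'=\log(L^2/\epsilon')$ we have $n\le\Lambda'/\epsilon'\le e^{2\Lambda'}$, that is, $\Lambda'\ge\frac12\log n$. By Lemma \ref{lem:lower},
\[
\NN(n,\beta,\epsilon)\ge\NN(n,\beta,\epsilon')\ge n\Big(1-C\frac{\log\log n}{\log n}\Big). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
In (a), (b) and (c) we have $\Lambda\to\infty$, so $\NN\sim\min\{n,N_++N_-\}$.

In (a), $\Lambda\sim\log(1/\epsilon)$, eventually $N_+=\Lambda/(2\epsilon)$, and the second entry of $N_-$ in \eqref{eq:Npm} is asymptotic to $n$. In (b), $N_+=N_-=\epsilon^{-1}\log(n+1)$.

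In (c), $\log L\sim\log\min\{n,(\beta-1)^{-1}\}\to\infty$ by \eqref{eq:L}, and $\epsilon^{-1}\log L=o(n)$. Hence, for large $n$, both $N_+$ and $N_-$ lie between $\epsilon^{-1}\log L$ and $\Lambda/(2\epsilon)\sim\epsilon^{-1}\log L$.

In (d), sufficiency follows from Theorem \ref{thm:main}(i). Necessity follows from (c), applied along a subsequence on which $\beta_n\to1$.
\end{proof}

Having counted the outliers, we now locate them. The argument is the one through Hurwitz's theorem used in \cite{SMS}. Lemma \ref{lem:first} makes it available for every $z$. By diagonal extraction, every sequence of zero-one vectors has a subsequence satisfying the hypothesis below.

\begin{Proposition}\label{prop:limit}
Fix $\beta>1$, and let $z^{(n)}\in\{0,1\}^n$. Suppose that, along a sequence of orders $n\to\infty$, we have $z^{(n)}_j\to z_j^+$ for each $j\ge1$ and $z^{(n)}_{n-j}\to z_j^-$ for each $j\ge0$. Put $\sigma_\infty=\sum_{j\ge1}z_j^+\beta^{-j}$. Then $p\to P_-$ and $\tilde p\to P_+$ locally uniformly in the open unit disk, where
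\begin{align*}
P_-(t)&=\frac1{\beta-t}\Big[\frac{\beta+\sigma_\infty-t}{1-t}-\frac\beta{\beta-1}\sum_{j\ge0}z^-_jt^j\Big],\\
P_+(w)&=\frac1{\beta w-1}\Big[\frac{(\beta+\sigma_\infty)w-1}{1-w}-\frac\beta{\beta-1}\sum_{j\ge1}z^+_jw^{j+1}\Big].
\end{align*}
Neither limit vanishes identically. If neither has a zero of modulus $e^{-\epsilon}$, then the inner $\epsilon$-outliers converge to the zeros of $P_-$ in $|t|<e^{-\epsilon}$, and the outer $\epsilon$-outliers converge to the reciprocals of the zeros of $P_+$ in that disk, with multiplicities.
\end{Proposition}

\begin{proof}
We have $L\to\beta/(\beta-1)$ and $\sigma\to\sigma_\infty$. By \eqref{eq:FG} and dominated convergence, $G$ and $F$ converge locally uniformly to the two brackets. The convergence of $\tilde p$ near $w=1/\beta$ follows from the maximum principle. The limits are nonzero by Lemma \ref{lem:first}, so Hurwitz's theorem applies.
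\end{proof}

Passing from an exact fixed point equation to an eigenvalue expansion is a standard step for Toeplitz matrices; see for example \cite{BBGM}. We combine it with the contraction argument of \cite[Theorem 13]{DH}.

\begin{proof}[Proof of Theorem \ref{thm:ones}]
For $z=\ee$ we have $\sigma=L-1$ and $\alpha L=\beta-\beta^{-n}$. Thus \eqref{eq:FG} becomes
\begin{equation}\label{eq:ones}
G(t)=q(t)(\alpha-t)+Lt^n,\qquad F(w)=q(w)(\alpha w-1)+Lw .
\end{equation}
Using $\beta+\alpha^2=1+\alpha\beta$, we deduce
\begin{equation}\label{eq:ones2}
\alpha(1-t)(\beta-t)p(t)=\alpha(\alpha-t)+t^n\big[(\beta-t)(1-\alpha t)-\beta^{-n}(1-t)\big].
\end{equation}

Choose $r>0$ with $e^r<\beta$ and, if $\beta\ne2$, also $e^r<1/\rho$. The function $\psi$ is holomorphic near the annulus $A=\{e^{-r}\le|t|\le e^r\}$, and there
\[
\frac{\alpha(t-\alpha)}{(\beta-t)(1-\alpha t)}=\pm t^\nu e^{\psi(t)},
\]
with the minus sign exactly when $\beta=2$. For large $n$ the function
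\[
\psi_n(t)=\psi(t)-\log\Big(1-\frac{\beta^{-n}(1-t)}{(\beta-t)(1-\alpha t)}\Big)
\]
is also holomorphic near $A$, since for $\beta=2$ the factor $1-t$ cancels. We have $\psi_n=\psi+O(\beta^{-n})$ on $A$. By \eqref{eq:ones2}, a point $t\in A\setminus\{1\}$ is an eigenvalue if and only if
\begin{equation}\label{eq:fix}
t^{n-\nu}=\pm e^{\psi_n(t)}.
\end{equation}

Let $\omega\in\Omega_n$. For large $n$, uniformly in $\omega$, the map $\xi\mapsto\psi_n(\omega e^\xi)/(n-\nu)$ sends the disk $|\xi|\le r/2$ into itself and has Lipschitz constant at most $1/2$ there. Let $\xi_n$ be its fixed point and $\lambda_\omega=\omega e^{\xi_n}$. Then $\lambda_\omega$ solves \eqref{eq:fix}, and
\[
\omega=\lambda_\omega\exp\big(-\psi_n(\lambda_\omega)/(n-\nu)\big).
\]
So the $\lambda_\omega$ are distinct. None equals $1$, because $\psi_n(1)$ is real and $1\notin\Omega_n$. We have found $n$ distinct eigenvalues if $\beta\ge2$, and $n-2$ if $\beta<2$.

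Replacing $\psi_n$ by $\psi$ moves the fixed point by $O(\beta^{-n}/n)$. By Lagrange's inversion theorem, the new fixed point is $\sum_{k\ge1}\chi_k(\omega)(n-\nu)^{-k}$. Cauchy's estimates give $|\chi_k(\omega)|\le C^k$. Since $|1-\rho/\omega|=|1-\rho\omega|$, the first term yields
\[
|\lambda_\omega|=1-\frac1n\log\frac{|\beta-\omega|}{\beta-1}+O(n^{-2}).
\]
Some $\omega\in\Omega_n$ is within $O(1/n)$ of $-1$, and \eqref{eq:width} follows.

Now let $\beta<2$. In Proposition \ref{prop:limit} the limits are those computed in \cite{SMS}:
\[
P_-(t)=\frac{\alpha-t}{(1-t)(\beta-t)},\qquad P_+(w)=\frac{\alpha-w}{\alpha(1-w)}.
\]
Both have a simple zero at $\alpha\in(0,1)$, with $P_-'(\alpha)=-1/(1-\alpha)$ and $P_+'(\alpha)=-1/(\alpha(1-\alpha))$. By Hurwitz's theorem, $p$ and $\tilde p$ each have exactly one zero near $\alpha$ for large $n$, and these zeros tend to $\alpha$. They are real because the polynomials are real. Call them $\lambda_m$ and $1/\lambda_M$. This completes the list of eigenvalues. By the mean value theorem and the convergence of derivatives,
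\begin{equation}\label{eq:mvt}
\lambda_m-\alpha\sim(1-\alpha)\,p(\alpha),\qquad \lambda_M^{-1}-\alpha\sim\alpha(1-\alpha)\,\tilde p(\alpha).
\end{equation}
From \eqref{eq:ones} we get $p(\alpha)=L\alpha^n\sim\beta\alpha^{n-1}$ and
\[
(\alpha\beta-1)\tilde p(\alpha)=F(\alpha)=\beta\alpha^{n+1}-\beta^{-n}.
\]
Hence $\tilde p(\alpha)=\beta^{-n}\sum_{j=0}^n(\alpha\beta)^j$. By continuity in $\beta$, this also holds when $\alpha\beta=1$. Substituting into \eqref{eq:mvt} proves (ii).
\end{proof}

\section{Numerical Comparison, Concluding Remarks, Open Problems}\label{sec:end}

By Theorem \ref{thm:ones}(ii), the convergence rate of the large outlier changes at the golden ratio. The error has order $\beta^{-n}$ for $1<\beta<(1+\sqrt5)/2$, order $n\beta^{-n}$ at that value, and order $(\beta-1)^n$ between it and $2$. For $\beta=4/3$ the theorem gives $3-\lambda_M\sim\frac{18}5(3/4)^n$. The table compares this with the high precision values of $\lambda_M$ reported in \cite[Section 5]{SMS}.

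\begin{center}
\begin{tabular}{|r|c|c|}
\hline
$n$ & $3-\lambda_M$, from \cite{SMS} & $\frac{18}{5}(3/4)^n$\\ \hline
50 & $2.0387584\cdot10^{-6}$ & $2.0387580\cdot10^{-6}$\\
100 & $1.1545928\cdot10^{-12}$ & $1.1545928\cdot10^{-12}$\\
200 & $3.7030125\cdot10^{-25}$ & $3.7030125\cdot10^{-25}$\\ \hline
\end{tabular}
\end{center}

For real $\beta>1$, the eigenvalue distribution found in \cite[Theorem 5.1]{SMS} also extends to every zero-one vector.

\begin{Proposition}
Fix $\beta>1$ and let $z^{(n)}\in\{0,1\}^n$. The normalized eigenvalue counting measures of $B_n(\beta,z^{(n)})$ converge weakly to the uniform probability measure on $S^1$.
\end{Proposition}

\begin{proof}
By \eqref{eq:coef} and the maximum principle, the polynomials $\tilde p$ are locally uniformly bounded in the unit disk. As $\tilde p(0)=1$, there is $r>0$, independent of $n$, with $|\tilde p-1|\le1/2$ on $|w|\le r$. So all eigenvalues have modulus at most $1/r$. Cauchy's estimate for $\log\tilde p(w)=-\sum_{k\ge1}\operatorname{tr}(B^k)w^k/k$ gives $|\operatorname{tr}B^k|\le kr^{-k}$. Every weak limit of the counting measures is therefore a probability measure that annihilates $t^k$ for all $k\ge1$. It is supported on $S^1$ by Theorem \ref{thm:main}(i), and hence it is uniform.
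\end{proof}

Three questions remain. First, for fixed $\beta>1$ and $n\ge\Lambda/\epsilon$, Lemmas \ref{lem:upper} and \ref{lem:lower} give $\epsilon\,\NN=\log(1/\epsilon)+O(\log\log(1/\epsilon))$ as $\epsilon\to0$, and we do not know the true size of the second term. Second, the constant in Theorem \ref{thm:main}(ii) depends on $\beta_0$, so for $\beta\to\infty$ we have only the upper bound (i). Third, it would be interesting to characterize the sequences $z^\pm$ for which $P_\pm$ have finitely many zeros in the unit disk. By Proposition \ref{prop:limit}, these are the cases in which the limiting number of $\epsilon$-outliers stays bounded as $\epsilon\to0$, as it does for $z=\ee$.

\end{document}
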